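# Minimax Regret against Probability Charges

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The assumption that data are independent and identically distributed (IID) carries a second, usually silent, assumption: that their distribution is countably additive. A probability *charge* need only be finitely additive. Spece's dissertation, which compares the minimax regret of IID and adversarial data, asks whether allowing Nature to use charges can raise that regret ([16], Section 4.2.4). This paper shows that it can, and determines by how much.

Consider predicting under absolute loss for $T$ periods against a class $\mathcal F$ of $[0,1]$-valued functions. Let $\mathrm{Val}^{\rm iid}_T$ and $\mathrm{Val}^{\rm ch}_T$ be the minimax regrets with and without countable additivity. Let $\gamma$ be the supremum of the scales at which $\mathcal F$ shatters an *infinite* binary tree. The main result (Theorems 1 and 3) is that, for every class on a countable or separable domain and every $T$,

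$$\max\left\{\frac{\gamma T}{2},\ \mathrm{Val}^{\rm iid}_T\right\}\ \le\ \mathrm{Val}^{\rm ch}_T\ \le\ \frac{\gamma T}{2}+46\,\mathrm{Val}^{\rm iid}_T. \tag{A1}$$

For classes of finite pseudo-dimension, the same holds on an arbitrary domain, up to an additive polylogarithmic term (Theorem 4). So, for a learnable class of either kind, charges cost at most a constant factor asymptotically when $\gamma=0$, and otherwise cost exactly $\gamma/2$ per period.

Both cases occur. Thresholds on $\mathbb Q$ and on $\mathbb Z$ each have IID value of order $\sqrt T$ and adversarial value $T/2$. Against charges, the first class has value $T/2$, while the second keeps its order $\sqrt T$.

For online linear optimization in a separable Banach space, the dividing line is the Radon–Nikodým property of the dual (Theorem 5). With it, charges cost a factor of at most 46. Without it, they force regret at least $T/2$.

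These results concern data drawn in sequence, each from the same charge regardless of the past. If independence means only the product rule, then IID charges can be learned iff an adversary can (Theorem 2).

The upper bounds cannot use the usual argument, because samples from a charge are not exchangeable and uniform convergence fails even for thresholds on $\mathbb Z$. Section 2 sets up the game, Sections 3 and 4 prove the lower and upper bounds, and Section 5 treats linear optimization. Section 6 discusses earlier work and the case left open.

## 2 Problem Setup: A Sequential Game

> **Given:** $T\in\mathbb Z_+$; a set $\mathcal X$; a non-empty $\mathcal F\subseteq[0,1]^{\mathcal X}$
>
> **for** $t=1,\dots,T$ **do**
> 1. Nature generates $z_t=(x_t,y_t)\in\mathcal Z:=\mathcal X\times[0,1]$ and shows $x_t$
> 2. Learner predicts $f_t(x_t)$
> 3. Nature shows $y_t$, and Learner loses $\ell(f_t,z_t):=|f_t(x_t)-y_t|$
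>
> **Game 1:** Prediction

### 2.1 Player Strategies

Learner's $f_t\in[0,1]^{\mathcal X}$ is an arbitrary function of $z_1,\dots,z_{t-1}$.

**Definition 1 (Charge and Sample).** A **charge** on a set is a finitely additive probability on all its subsets. A **sample** of size $n$ from a charge $P$ is described by the strategic product of [6]: for bounded $H$,

$$\mathbb E\,H:=\int\cdots\int H(z_1,\dots,z_n)\,dP(z_n)\cdots dP(z_1). \tag{Id2}$$

An extra draw is **inserted in gap $j$** iff it is made after $z_j$ and before $z_{j+1}$.

Every bounded function is integrable. The order of integration matters: if a charge on $\mathbb N$ vanishes on finite sets, its samples are increasing with probability one. Two familiar rules survive.

**Proposition 1 (Rules for Samples).**

(i) A subsequence of a sample, at fixed positions, is a sample.

(ii) Let $z$ be one draw. Let $H$ (bounded) and $R\subseteq\mathcal Z$ be functions of the other draws. If $R$ takes finitely many values once the draws before $z$ are fixed, then $\mathbb E\,H1[z\in R]=\mathbb E\,H\,P(R)$.

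*Proof.* For (i), integrating a variable that the integrand ignores has no effect. For (ii), fix the earlier draws and integrate the finite sum $\sum_A 1[z\in A]\,H\,1[R=A]$. □

### 2.2 Objective

The regret is

$$\mathrm R_T:=\sum_{t=1}^T\ell(f_t,z_t)-\inf_{f\in\mathcal F}\sum_{t=1}^T\ell(f,z_t).$$

A **value** is $\inf_{\rm Learner}\sup_{\rm Nature}\mathbb E\,\mathrm R_T$. Nature's strategies are:

- for $\mathrm{Val}^{\rm iid}_T$, samples from countably additive, countably supported distributions, as in [16];
- for $\mathrm{Val}^{\rm ch}_T$, samples from charges;
- for $\mathrm{Val}^{\rm prod}_T$, charges $\Pi$ on $\mathcal Z^T$ such that $\Pi(\prod_t B_t)=\prod_t P(B_t)$ for some charge $P$ and all $B_t\subseteq\mathcal Z$;
- for $\mathrm{Val}^{\rm adv}_T$, arbitrary sequences.

These four values are in non-decreasing order.

### 2.3 Complexity

**Definition 2 (Shattered Tree).** A tree of depth $D\le\infty$ assigns $x_e\in\mathcal X$ and $s_e\in[0,1]$ to each word $e$ over $\{\pm1\}$ of length less than $D$. It is **shattered at scale** $\beta>0$ iff, for each finite word $e$ of length at most $D$, some $f\in\mathcal F$ satisfies

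$$e_k\big(f(x_{e_{<k}})-s_{e_{<k}}\big)\ge\beta/2\quad\text{for all }k\le|e|.$$

Let $\gamma$ be the supremum of the scales at which an infinite tree is shattered. Let $\gamma_{\rm fin}$ be the supremum of those at which trees of every finite depth are shattered. An empty supremum is 0.

Let $K$ be the closure of $\mathcal F$ under pointwise convergence. It is compact, and replacing $\mathcal F$ by $K$ does not change the regret. Diameters in $K$ refer to the supremum norm.

**Definition 3 (Rademacher Complexity).** With independent uniform signs $\sigma_t$,

$$\mathrm{Rad}_n:=\sup_{z_1,\dots,z_n}\mathbb E_\sigma\max_{g\in K}\sum_{t=1}^n\sigma_t\ell(g,z_t).$$

By the contraction principle [12], the supremum may be restricted to $y_t=0$, where $\ell(g,z_t)=g(x_t)$.

**Proposition 2 (Growth).** For $n\le T$, $\mathrm{Rad}_n\le\min\{1,2\sqrt{n/T}\}\,\mathrm{Rad}_T$.

*Proof.* Monotonicity follows from Jensen's inequality. Repeat each of $n$ points $m=\lfloor T/n\rfloor\ge T/(2n)$ times. Jensen's inequality and the sharp Khintchine inequality [19] give
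$$\mathrm{Rad}_T\ge\mathbb E|\sigma_1+\dots+\sigma_m|\,\mathrm{Rad}_n\ge\sqrt{m/2}\,\mathrm{Rad}_n.\qquad\square$$

The upper bounds assume one of the following.

**(C1)** $\mathcal X$ is separable under the pseudo-metric $\sup_{f\in\mathcal F}|f(x)-f(x')|$.

**(C2)** The subgraphs $\{(x,s):f(x)>s\}$, $f\in\mathcal F$, have Vapnik–Chervonenkis (VC) dimension at most $d$, for some $d\in\mathbb Z_+$. That is, $\mathcal F$ has pseudo-dimension at most $d$.

Condition (C1) holds for every class on a countable domain. Condition (C2) passes to $K$, since the levels witnessing a shattered finite set can be moved to make all inequalities strict.

## 3 Lower Bounds

Throughout this section, $y\in\{0,1\}$ and $\sigma=2y-1$. For $a\in[0,1]$,

$$|a-y|=y-\sigma a. \tag{Id3}$$

### 3.1 Countably Additive Data

The following is standard.

**Proposition 3 (IID Lower Bound).** $\mathrm{Val}^{\rm iid}_T\ge(1-1/e)\,\mathrm{Rad}_T$.

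*Proof.* Fix points $\xi_1,\dots,\xi_T$. In each period, draw a uniform index $i$, take $x_t=\xi_i$, and draw an independent fair label. By Identity Id3, every strategy has expected regret $\mathbb E\sup_f\sum_t\sigma_tf(x_t)$.

By Jensen's inequality, keeping only the first occurrence of each index does not increase this quantity. The result is $\mathbb E\sup_f\sum_i\theta_i\sigma'_if(\xi_i)$, where $\theta_i$ indicates that $i$ occurs and the fair signs $\sigma'$ are independent of $\theta$. Apply Jensen's inequality again, with $\mathbb E\theta_i\ge1-1/e$. □

### 3.2 Infinite Trees

**Theorem 1 (Value Lower Bound).** For every class and every $T$, $\mathrm{Val}^{\rm ch}_T\ge\gamma T/2$.

*Proof.* Fix Learner's strategy and an infinite tree shattered at scale $\beta$. Only countably many histories consist of points of the tree with labels in $\{0,1\}$. Let $\Phi$ consist of the map $e\mapsto s_e$ and the maps $e\mapsto f_t(x_e)$ that arise from those histories. Then $\Phi$ is countable.

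For a uniformly random infinite word $e$, the strong law for bounded martingale differences gives, almost surely,

$$\frac1N\sum_{k=1}^Ne_k\,\phi(e_{<k})\to0\qquad\text{for all }\phi\in\Phi. \tag{Id4}$$

Fix such an $e$. Let $U$ be the charge on $\mathbb N$ whose integral is the limit of Cesàro averages along a free ultrafilter. Let $P$ be its image under $k\mapsto(x_{e_{<k}},(1+e_k)/2)$.

By Identities Id3 and Id4, Learner's expected loss after each such history is $\int y\,dP$. For any indices $k_1,\dots,k_T$, some $f\in\mathcal F$ has cumulative loss at most

$$\sum_{t=1}^T\big(y_t-e_{k_t}s_{e_{<k_t}}-\beta/2\big).$$

By Identity Id4, this sum has expectation $T\int y\,dP-\beta T/2$. □

Remark: The charge $U$ extends natural density, so Nature needs only a uniform distribution on the integers.

### 3.3 Finite Trees

**Theorem 2 (Value under the Product Rule).** For every class and every $T$, $\mathrm{Val}^{\rm prod}_T\ge\gamma_{\rm fin}T/2$. Consequently, $\mathrm{Val}^{\rm prod}_T=o(T)$ iff $\mathrm{Val}^{\rm adv}_T=o(T)$.

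*Proof.* Fix $0<\beta<\gamma_{\rm fin}$. Call $A\subseteq\mathcal X$ small iff the trees with points in $A$ that are shattered at scale $\beta$ have bounded depth.

A red-blue coloring of a tree of depth $p+q-1$ contains an embedded red tree of depth $p$ or an embedded blue one of depth $q$ (see [1]). Embedded subtrees of shattered trees are shattered. Hence the small sets form a proper ideal, and some ultrafilter $\xi$ on $\mathcal X$ contains no small set.

For $A\in\xi$, let $\Pi_A$ be the law of a uniformly random labeled path in a depth-$T$ tree in $A$ shattered at scale $\beta$. By Identity Id3, every strategy has expected regret at least $\beta T/2$ under $\Pi_A$. The same is then true under a setwise cluster point $\Pi$ of the $\Pi_A$, as $A$ decreases in $\xi$.

Let $P$ be the product of the two-valued charge $\xi$ with a fair label. Given $B_1,\dots,B_T$, for all sufficiently small $A\in\xi$, each of $A\times\{0\}$ and $A\times\{1\}$ lies inside or outside each $B_t$. The labels along the path are independent and fair, so $\Pi_A(\prod B_t)=\prod P(B_t)$. Thus $\Pi$ obeys the product rule.

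Finally, $\gamma_{\rm fin}=0$ implies $\mathrm{Val}^{\rm adv}_T=o(T)$ by [14]. □

## 4 Upper Bounds

Following the leader can fail. Take the class $1[x\le\theta]$ on $\mathbb Z$, labels equal to 1, and a charge on $\mathbb N$ that vanishes on finite sets. The smallest consistent threshold then errs in every period, although $\gamma=0$. The strategies below first use part of the data to restrict attention to finitely many subsets of $K$.

### 4.1 Symmetrization without Exchangeability

This section uses only that $K$ is compact and that $\ell$ is bounded and continuous in its first argument. Fix Nature's charge $P$. Write $L(g):=\int\ell(g,z)\,dP(z)$, and let $\hat L$ be the average loss on a sample of size $n$.

**Definition 4 (Risk of a Set).** For non-empty $A\subseteq K$,

$$\mu(A):=\inf_Q\int\!\!\int\ell(g,z)\,dQ(g)\,dP(z),$$

where $Q$ ranges over the charges on $A$.

Since $\inf_A\hat L\le\int\hat L\,dQ$ for every such $Q$,

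$$\mathbb E\inf_A\hat L\le\mu(A). \tag{A5}$$

**Lemma 1 (Selection).** Let $g\in A\subseteq K$ be functions of a sample of size $n$, and suppose $A$ takes finitely many values. Then

$$\mathbb E\,\mu(A)\le\mathbb E\,\hat L(g)+2\,\mathrm{Rad}_n/n.$$

*Proof.* Let $p_j:=\mathbb E\,\ell(g,z_j)$ and $q_j:=\mathbb E\,\ell(g,z')$, with $z'$ inserted in gap $j$. Fix $z_{\le j}$ and partition the later draws by the value of $A$. On each part of positive probability, the conditional law of $g$ is a charge on that value. Therefore $q_j\ge\mathbb E\,\mu(A)$.

Draw a sample $u_1,u'_1,\dots,u_n,u'_n$. For $\sigma\in\{\pm1\}^n$, keep $u_j$ when $\sigma_j=1$ and $u'_j$ otherwise. Let $g^\sigma$ be computed from the kept draws. By Proposition 1(i), $\mathbb E\,\ell(g^\sigma,u'_j)$ equals $q_j$ when $\sigma_j=1$ and $p_j$ otherwise. Averaging over $\sigma$,

$$\frac12\sum_j(q_j-p_j)=\mathbb E\,\mathbb E_\sigma\sum_j\sigma_j\ell(g^\sigma,u'_j)\le\mathrm{Rad}_n.\qquad\square$$

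In particular, let $K_1,\dots,K_m$ be fixed closed sets, and select a $K_i$ containing a minimizer of $\hat L$ over their union. Lemma 1 and Approximation A5 give

$$\mathbb E\,\mu(K_i)\le\mu(K_1\cup\dots\cup K_m)+2\,\mathrm{Rad}_n/n. \tag{A6}$$

The bound requires $m$ to be finite but does not depend on its size.

**Lemma 2 (Batch-to-Online Conversion).** Suppose that, for each $1\le n<T/2$, a rule maps $2n$ draws to a predictor $\hat f$ with
$$\mathbb E\,L(\hat f)\le\mu(K)+4\,\mathrm{Rad}_n/n+e_n$$
for every $P$, where $e_n\ge0$. Then $\mathrm{Val}^{\rm ch}_T\le29\,\mathrm{Rad}_T+2\sum_{n<T/2}e_n$.

*Proof.* In periods 1 and 2, play any $g\in K$. Each costs at most $\mu(K)+2\,\mathrm{Rad}_1$. In period $t\ge3$, use the rule with $n=\lfloor(t-1)/2\rfloor$. Each $n$ is used at most twice, and Proposition 2 gives $8\sum_{n<T/2}\mathrm{Rad}_n/n\le16\sqrt2\,\mathrm{Rad}_T$.

By Lemma 1 with $A=K$, the best cumulative loss in hindsight has expectation at least $T\mu(K)-2\,\mathrm{Rad}_T$. Finally, $4+16\sqrt2+2<29$. □

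**Definition 5 (Limit Measure).** Let $Q$ be a bounded, non-negative, finitely additive set function, and $f$ a $K$-valued map on its underlying set. The **limit measure** of $f$ is the Radon measure $\nu$ with $\int\phi\,d\nu=\int\phi(f)\,dQ$ for all continuous $\phi$.

It exists by the Riesz representation theorem. Approximating indicators by continuous functions gives

$$\nu(O)\le Q(f\in O)\ \text{ for open }O,\qquad\nu(F)\ge Q(f\in F)\ \text{ for closed }F. \tag{A7}$$

**Lemma 3 (Two Stages).** Suppose $K$ is covered by non-empty closed subsets $K_1,K_2,\dots$. Suppose $r\ge0$ and there are predictors $m_i$ with $\ell(m_i,z)\le\ell(g,z)+r$ for all $g\in K_i$ and all $z$. Then $\mathrm{Val}^{\rm ch}_T\le rT+29\,\mathrm{Rad}_T$.

*Proof.* Let $A_k:=K_1\cup\dots\cup K_k$. On the first $n$ draws, let $k$ be the least index for which $A_k$ contains a minimizer of $\hat L$ over $K$. On the next $n$ draws, select $K_i$ among $K_1,\dots,K_k$ as in Approximation A6. Output $m_i$. Since $L(m_i)\le\mu(K_i)+r$,

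$$\mathbb E\,L(m_i)\le\mathbb E\,\mu(A_k)+r+2\,\mathrm{Rad}_n/n.$$

Fix $M$. The set $A_{k\wedge M}$ takes finitely many values, and on the first $n$ draws $\min_{A_{k\wedge M}}\hat L=\min_{A_M}\hat L$. Lemma 1 and Approximation A5 give

$$\mathbb E\,\mu(A_k)\le\mathbb E\,\mu(A_{k\wedge M})\le\mu(A_M)+2\,\mathrm{Rad}_n/n.$$

It remains to see that $\mu(A_M)\to\mu(K)$. Let $Q$ be a charge on $K$ with limit measure $\nu$. Then $\nu(A_M)\to1$, and $\nu(\cdot\mid A_M)$ extends to a charge on $A_M$. Its integrals of $\ell(\cdot,z)$ converge to those of $Q$ uniformly in $z$. This proves the convergence, and Lemma 2 applies with $e_n=r$. □

### 4.2 Cells

**Lemma 4 (Ranked Partition).** Suppose $2r>\gamma$. There is an ordinal-valued **rank** $\alpha$ on $K$ such that:

(i) each **cell** $C_a:=\{\alpha=a\}$ has diameter at most $2r$;

(ii) each set $\{\alpha\ge a\}$ is closed, and $\alpha$ attains a maximum on every non-empty closed set;

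(iii) under Condition (C1), there are countably many cells.

*Proof.* Every non-empty $A\subseteq K$ has a non-empty, relatively open subset of diameter at most $2r$. Suppose not. Then each non-empty, relatively open $O\subseteq A$ admits $x$ and $s$ for which both $O\cap\{g(x)>s+r\}$ and $O\cap\{g(x)<s-r\}$ are non-empty. Splitting these sets recursively produces an infinite tree. Each finite word imposes finitely many strict inequalities, which are satisfiable in $K$ and hence in $\mathcal F$. The tree is thus shattered at scale $2r>\gamma$, a contradiction.

By transfinite recursion, let $C_a$ be such a subset of $K\setminus\bigcup_{b<a}C_b$, until nothing remains. The remainders $\{\alpha\ge a\}$ are closed and nested, so compactness gives the maximum in (ii).

Under Condition (C1), restriction to a countable dense set embeds $K$ in $[0,1]^{\mathbb N}$. In that space, every strictly decreasing transfinite chain of closed sets is countable. □

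The **midrange** of a cell is $m_a(x):=\frac12\big(\sup_{C_a}g(x)+\inf_{C_a}g(x)\big)$. It is within $r$ of every member of the closure $\overline{C_a}$.

### 4.3 Separable Domains

**Theorem 3 (Value Upper Bound).** Suppose Condition (C1). Then, for all $T$,

$$\mathrm{Val}^{\rm ch}_T\le\gamma T/2+46\,\mathrm{Val}^{\rm iid}_T.$$

*Proof.* Apply Lemma 3 to the closed cells and their midranges, and let $r\downarrow\gamma/2$. Proposition 3 concludes, since $29/(1-1/e)<46$. □

### 4.4 Arbitrary Domains

With uncountably many cells, the first stage of Lemma 3 is unavailable. It will be replaced by a finite list of cells of maximal rank.

Four classical facts are used about a set system of VC dimension at most $k$ [2, 7, 20].

- **(V1)** It has at most $(n+1)^k$ traces on $n$ points, and at most $(en/k)^k$ when $n\ge k$.
- **(V2)** Its dual system has finite VC dimension.
- **(V3)** Under any probability, a subfamily whose pairwise symmetric differences have probability at least $\varepsilon$ has size bounded in terms of $k$ and $\varepsilon$. This extends to charges, since finitely many sets generate a finite algebra.
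- **(V4)** If the system is countable and measurable, every probability measure is approximated on it within $\varepsilon$ by the empirical measure of some $m(k,\varepsilon)$ points.

**Lemma 5 (Exchange of Integrals).** Under Condition (C2), $\mu(K)=\inf_KL$.

*Proof.* Point masses give $\mu(K)\le\inf_KL$. Conversely, let $\nu$ be the limit measure of a charge on $K$, and let $\varepsilon>0$. By (V2), the sets $\{g:g(x)>s\}$ have finite VC dimension.

By (V4), there is an $m$ with the following property. For each finite $X_0\subseteq\mathcal X$, the empirical measure of some $g_1,\dots,g_m\in K$ approximates $\nu$ within $\varepsilon$ on those sets with $x\in X_0$ and rational $s$. Integrating over $s$ gives

$$\frac1m\sum_{i=1}^m\ell(g_i,z)\le\int\ell(g,z)\,d\nu(g)+\varepsilon$$

for all $z\in X_0\times[0,1]$. These are closed conditions on the compact space $K^m$, so one tuple satisfies them for all $z\in\mathcal Z$. Integrate against $P$. □

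From here on, $P$ also denotes its marginal on $\mathcal X$, and $x'$ denotes a draw from it. In the next two lemmas, $\mathcal V$ is a family of subsets of $\mathcal X$ with VC dimension at most $k$.

**Lemma 6 (Coloring).** For every $\eta>0$, there is a finite family $\mathcal C\ni\emptyset$ of subsets of $\mathcal X$, called **colors**, with the following property. For every charge $Q$ on $\mathcal V$ and every $\zeta>0$, there are finitely valued maps $w:\mathcal V\to2^{\mathcal X}$ and $\chi:\mathcal V\to\mathcal C$ such that

$$P\big(w(v)\triangle\chi(v)\big)\le\eta\ \text{ for all }v,\qquad\int Q\big(x'\in v\triangle w(v)\big)\,dP(x')\le\zeta.$$

*Proof.* The pointwise closure $\overline{\mathcal V}$ has VC dimension at most $k$. By (V3), it has a finite $\eta$-net under $P$. Let $\mathcal C$ be that net together with $\emptyset$.

By (V2) and (V3), some $\pi:\mathcal X\to\mathcal X$ with finite range satisfies $Q\big(1_v(x)\ne1_v(\pi x)\big)\le\zeta/3$ for all $x$. Partition $\mathcal V$ by the value $\tilde w$ of $\pi^{-1}(v)$. On each part $U$ of positive charge, apply Lemma 5 to $\overline{\mathcal V}$ with labels $1_{\tilde w}$. It yields $w\in\overline{\mathcal V}$ with

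$$P(w\triangle\tilde w)\le\int Q(x'\in v\triangle\tilde w\mid U)\,dP(x')+\zeta/3.$$

On the other parts, take any $w\in\overline{\mathcal V}$. Averaging over the parts and using the triangle inequality gives the second claim. Let $\chi$ be a color nearest to $w$. □

Now let $v\in\mathcal V$ be a function of a sample $x=(x_1,\dots,x_n)$, and take $\zeta\le\eta$. For each $j$ and each prefix $x_{\le j}$, apply Lemma 6 to the conditional law of $v$. Call the results $w_j(x)$ and $\chi_j(x)$. For $x'$ inserted in gap $j$, Proposition 1(ii) gives

$$\mathbb P(x'\in v\triangle w_j\mid x_{\le j})\le\zeta,\qquad\mathbb P(x'\in v\triangle\chi_j\mid x_{\le j})\le2\eta. \tag{A8}$$

Thus $\chi_j$ describes $v$ as seen from gap $j$. It can change with $j$, but not often.

**Lemma 7 (Few Jumps).** Suppose $2^{k+2}\eta\le\beta$ and $j_1\le b_1<j_2\le b_2<\dots<j_D\le b_D\le n$. For all sufficiently small $\zeta$,

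$$\sum_{s=1}^D\mathbb P\Big(P(\chi_{j_s}\triangle\chi_{b_s})>\beta\Big)\le k+1.$$

*Proof.* Let $m:=k+1$. Choose $m$ of the intervals $(j_s,b_s]$, renumbered $1,\dots,m$, and colors with $P(\chi_i^0\triangle\chi_i^1)>\beta$. Let $E$ be the event that $\chi_{b_i}=\chi_i^0$ and $\chi_{j_i}=\chi_i^1$ for all $i\le m$. The number of these events does not depend on $\zeta$, and outside their union at most $k$ jumps occur. It therefore suffices to show $\mathbb P(E)\to0$ as $\zeta\to0$.

Replace the draws in interval $i$ by a block $U_i^0$, a single draw $x'_i$, and a second block $U_i^1$, in that order. For $\omega\in\{0,1\}^m$, let $x^\omega$ be the sample that uses the blocks $U_i^{\omega_i}$. Let $G$ be the event that $x^\omega\in E$ for every $\omega$. Then

$$\mathbb P(G)\ge\mathbb P(E)^{2^m}.$$

To see this, replace one block in an event of probability $p$ by $M$ successive copies. By Proposition 1(i), the $M$ resulting events each have probability $p$, and all their pairwise intersections have a common probability $p_2$. Hence $M^2p^2\le Mp+M(M-1)p_2$, and letting $M\to\infty$ gives $p_2\ge p^2$. Apply this to each interval in turn.

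The draw $x'_i$ lies in gap $b_i$ of $x^\omega$ when $\omega_i=0$, and in gap $j_i$ when $\omega_i=1$. Let $w_i^\omega$ be the set $w$ attached to that gap of $x^\omega$, and put

$$R_i:=(\chi_i^0\triangle\chi_i^1)\setminus\bigcup_\omega\big(w_i^\omega\triangle\chi_i^{\omega_i}\big).$$

On $G$, $P(R_i)\ge\beta-2^m\eta\ge\beta/2$. The set $R_i$ depends on none of the $x'$, and it takes finitely many values once the draws before $x'_i$ are fixed. Applying Proposition 1(ii) $m$ times,

$$\mathbb P(G\text{ and }x'_i\in R_i\text{ for all }i)\ge(\beta/2)^m\,\mathbb P(G).$$

On this event, the sets $v(x^\omega)$ would shatter $x'_1,\dots,x'_m$ unless $x'_i\in v(x^\omega)\triangle w_i^\omega$ for some $i$ and $\omega$. Shattering is impossible, so Approximation A8 gives $(\beta/2)^m\,\mathbb P(E)^{2^m}\le m2^m\zeta$. □

**Definition 6 (List).** Fix $\tau>0$. For $I\subseteq\{1,\dots,n\}$ and $t_i\in\tau\mathbb Z\cap[0,1]$, consider the closed set
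$$\{g\in K:|g(x_i)-t_i|\le\tau\text{ for all }i\in I\}.$$
When it is non-empty, record the cell of largest rank that meets it. The finitely many cells recorded form the **list** of $x_1,\dots,x_n$.

**Lemma 8 (Good Cell in the List).** Suppose Condition (C2) and $n\ge2$. With probability at least $1/2$, the list contains a cell $C_a$ with

$$\mu(C_a)\le\mu(K)+3\tau+c\,d^2\log(n)/n,$$

where $c$ is an absolute constant.

*Proof.* By Lemma 5, choose $h\in K$ with $L(h)\le\mu(K)+\tau$. Let $\tilde h$ be $h$ rounded down to $\tau\mathbb Z$, and put

$$V(g):=\{x:|g(x)-\tilde h(x)|>\tau\}.$$

Then $V(h)=\emptyset$, and $\{g:x\in V(g)\}$ is open for each $x$. Each $V(g)$ is a union of two sets from families of VC dimension at most $d$. By (V1) and $(10e)^2<2^{10}$, the family $\mathcal V:=\{V(g):g\in K\}$ has VC dimension at most $k:=10d$.

Let $D:=16k$. The claim is trivial for $n<D$. Discarding draws only shrinks the list, so assume $D$ divides $n$. Split the sample into $D$ windows ending at $b_s:=sn/D$. Set

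$$\Lambda:=2k\log_2(n+1),\qquad\delta:=32\Lambda/n,\qquad\eta:=2^{-k-9}/n,$$

and take the colors from Lemma 6.

*Step 1: a member of the list.* The analysis selects a particular set $I$, by exempting a little more of the domain after each window. Put $B_0:=\emptyset$. Given $B_{s-1}$ and $x_{\le b_s}$, make the following definitions.

- An index $i$ in window $s$ is *active* iff $x_i\notin B_{s-1}$.
- $F_s$ is the set of $g\in K$ for which $V(g)$ contains no active $x_i$ with $i\le b_s$. It is closed and contains $h$.
- A color $\chi$ is *cheap* iff $P(\chi\setminus B_{s-1})\le\delta$.
- An ordinal $a$ is *$\chi$-viable* iff, with probability at least $15/16$ over the remaining draws, there is $g\in F_s$ with $\alpha(g)\ge a$ such that $V(g)\setminus\chi$ contains none of those draws.

For each color, the viable ordinals form an initial segment. Choose a cheap color whose segment is longest, and let $B_s$ be its union with $B_{s-1}$. Thus $P(B_s)\le s\delta$.

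Let $f=f(x)$ have maximal rank in $F_D$, and let $v:=V(f)$. The cell of $f$ is in the list. Active draws after $b_s$ avoid $B_s$. So, whenever $a$ is viable for some cheap color at stage $s$,

$$\mathbb P\big(\alpha(f)\ge a\mid x_{\le b_s}\big)\ge15/16. \tag{A9}$$

*Step 2: $v$ is small in most gaps.* Let $s(j)$ be the window of $j$. For $x'$ inserted in gap $j$, put $q_j:=\mathbb P(x'\in v\setminus B_{s(j)-1})$. Use the paired sample and the signs from Lemma 1, computing $v$ and the $B_s$ from the kept draws.

Let $N$ count the $j$ with $u'_j\in v\setminus B_{s(j)-1}$. Each such $j$ has $\sigma_j=1$, since $v$ contains no active draw. Hence $\mathbb E\,\mathbb E_\sigma N=\frac12\sum_jq_j$.

Fix the paired sample. For each trace $W$ of $\mathcal V$ on the $u'_j$, let

$$M_W:=\prod_{j:\ u'_j\in W\setminus B_{s(j)-1}}(1+\sigma_j).$$

The set $B_{s(j)-1}$ depends only on signs before $j$, so $\mathbb E_\sigma M_W=1$. Also $2^N\le\sum_WM_W$. By (V1) and Jensen's inequality, $\mathbb E_\sigma N\le k\log_2(n+1)$. Thus $\sum_jq_j\le\Lambda$.

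*Step 3: some window usually ends in a cheap color.* Let $j_s$ minimize $q_j$ in window $s$, so that $\sum_sq_{j_s}\le D\Lambda/n$. Color $v$ with $\zeta$ small enough for Lemma 7 with $\beta=\delta/2$. By Approximation A8 and Markov's inequality,

$$\sum_s\mathbb P\big(P(\chi_{j_s}\setminus B_{s-1})>\delta/2\big)\le\frac{2D}{\delta}\left(\frac\Lambda n+2\eta\right)\le\frac D8.$$

The bound in Lemma 7 is also at most $D/8$. Hence, for some $s$, the color $\chi_{b_s}$ is cheap at stage $s$ with probability at least $3/4$.

*Step 4: a cheap color pins down the rank.* Fix that $s$ and a prefix $x_{\le b_s}$. Let $Q$ be the law of the remaining draws, and put $p:=Q(\chi_{b_s}\text{ is cheap})$. It suffices to prove that the cell of $f$ satisfies the lemma's bound with $Q$-probability at least $p-1/4$. So assume $p>1/4$.

For each cheap $\chi$, let $\nu_\chi$ be the limit measure of $f$ under $Q$ restricted to $\{\chi_{b_s}=\chi\}$. Their sum $\nu$ has mass $p$. By Approximations A7 and A8, these measures are carried by $F_s$ and satisfy

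$$\sum_{\chi\text{ cheap}}\int1[x'\notin\chi]\ \nu_\chi\{g:x'\in V(g)\}\,dP(x')\le2\eta. \tag{A10}$$

Let $a$ be the least ordinal with $\nu(\alpha>a)<1/16$. Every non-empty compact subset of $\{\alpha<a\}$ has a maximal rank below $a$, and therefore has mass at most $p-1/16$. By inner regularity, $\nu(\alpha\ge a)\ge1/16$.

By Approximation A10, there is a cheap $\chi$ for which the probability $\nu':=\nu_\chi(\cdot\mid\alpha\ge a)$ satisfies $\int\psi\,dP\le32\eta$, where

$$\psi(x'):=1[x'\notin\chi]\ \nu'\{g:x'\in V(g)\}.$$

Since $32n\eta\le1/16$, Markov's inequality gives $\sum_{i>b_s}\psi(x_i)<1$ with probability at least $15/16$. In that event, a union bound under $\nu'$ supplies $g\in F_s$ of rank at least $a$ for which $V(g)\setminus\chi$ misses every remaining draw. So $a$ is $\chi$-viable.

Approximation A9 now gives $Q(\alpha(f)<a)\le1/16$. The set $\{\alpha>a\}$ is closed, so Approximation A7 gives $Q(\chi_{b_s}\text{ is cheap},\ \alpha(f)>a)<1/16$. Therefore

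$$Q\big(\chi_{b_s}\text{ is cheap},\ \alpha(f)=a\big)\ge p-1/8>1/8.$$

The conditional law $Q'$ of $f$ on this event is a charge on $C_a$. Every cheap color has $P$-charge at most $D\delta$. By Approximation A8 and Proposition 1(ii),

$$\int Q'\{g:x'\in V(g)\}\,dP(x')\le16\eta+D\delta\le(D+1)\delta.$$

Outside $V(g)$, $|g-h|\le2\tau$. Hence $\mu(C_a)\le L(h)+2\tau+(D+1)\delta$, as required. □

**Theorem 4 (Value Upper Bound on Arbitrary Domains).** Suppose Condition (C2). Then, for all $T$ and an absolute constant $c'$,

$$\mathrm{Val}^{\rm ch}_T\le\gamma T/2+46\,\mathrm{Val}^{\rm iid}_T+c'd^2\log^3(2T).$$

*Proof.* Fix $r>\gamma/2$ and $\tau:=1/T$. Given $2n$ draws, split the first $n$ into $\lceil\log_2(2T)\rceil$ equal blocks, discarding any remainder, and merge their lists. Use the last $n$ draws to select among the closures of the listed cells, as in Approximation A6. Output the selected cell's midrange $\hat f$.

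By Identity Id2, the blocks are independent. So, when they have size at least 2, Lemma 8 fails on all of them with probability at most $1/T$. Therefore

$$\mathbb E\,L(\hat f)\le\mu(K)+r+\frac{2\,\mathrm{Rad}_n}{n}+\frac4T+O\!\left(\frac{d^2\log^2(2T)}{n}\right).$$

This bound is trivial for smaller blocks, since losses lie in $[0,1]$. Apply Lemma 2 and Proposition 3, and let $r\downarrow\gamma/2$. □

**Corollary 1 (Competitiveness).** Suppose Condition (C1) or (C2), and that $\mathcal F$ has more than one element.

(i) If $\mathrm{Val}^{\rm iid}_T=o(T)$, then $\mathrm{Val}^{\rm ch}_T/T\to\gamma/2$.

(ii) If $\gamma=0$, then $\limsup_T\mathrm{Val}^{\rm ch}_T/\mathrm{Val}^{\rm iid}_T\le46$.

*Proof.* Combine Theorems 1, 3 and 4. For (ii), Propositions 2 and 3 give $\mathrm{Val}^{\rm iid}_T=\Omega(\sqrt T)$. □

Remark: Bisection gives $\gamma=1$ for thresholds on $\mathbb Q$. Their value is exactly $T/2$, since predicting $1/2$ never does worse. Thresholds on $\mathbb Z$ and boxes in $\mathbb Z^m$ have countable $K$. For them $\gamma=0$, because an infinite shattered tree would give $K$ uncountably many elements.

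## 5 Online Linear Optimization

> **Given:** $T\in\mathbb Z_+$; a separable real Banach space $E$
>
> **for** $t=1,\dots,T$ **do**
> 1. Learner chooses $w_t$ in the unit ball of $E^*$
> 2. Nature generates $z_t$ in the unit ball of $E$
> 3. Learner loses $w_t(z_t)$
>
> **Game 2:** Linear Loss

Regret is measured against the unit ball of $E^*$.

**Theorem 5 (Dichotomy).** In Game 2, for all $T$:

(i) if $E^*$ is separable, then $\mathrm{Val}^{\rm ch}_T\le46\,\mathrm{Val}^{\rm iid}_T$;

(ii) otherwise, $\mathrm{Val}^{\rm ch}_T\ge T/2$.

In particular, $\mathrm{Val}^{\rm ch}_T=o(T)$ iff $E^*$ is separable and $E$ has non-trivial Rademacher type.

*Proof.* Let $K$ be the dual ball with its weak* topology, so that $\mathrm{Rad}_T=\sup_z\mathbb E_\sigma\|\sum_t\sigma_tz_t\|$. The proof of Proposition 3 applies with fair signs in place of labels.

For (i), cover $K$ by its intersections with countably many closed norm balls of radius $r$ centered in $K$. These sets are weak* closed. Apply Lemma 3 with the centers as predictors, and let $r\downarrow0$.

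For (ii), consider Game 1 on the unit ball of $E$ with the class $f_w:=(1+w)/2$. It satisfies Condition (C1). With $z=-\sigma x$, Identity Id3 gives $|f_w(x)-y|=(1+w(z))/2$. So the charges of Theorem 1 force regret arbitrarily close to $\gamma T$ in Game 2.

Suppose $\gamma<1/2$. Then Lemma 4 covers the dual ball by countably many sets of norm diameter at most some $\rho<1$. By Riesz's lemma, one point from each set spans a dense subspace, so $E^*$ is separable. Hence $\gamma\ge1/2$ in case (ii).

Finally, $\mathrm{Rad}_T=o(T)$ iff $E$ has non-trivial type ([12], Chapter 9). □

Remark: For separable $E$, the dual is separable iff it has the Radon–Nikodým property [18]. Learning against an adversary is instead governed by martingale type [17].

## 6 Conclusion

### 6.1 Other Relevant Literature

The dissertation [16] poses the question and works with countably additive data throughout. Minimax regret under charges does not appear to have been determined in the published literature.

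The closest work on the sampling model is in model theory, where Identity Id2 is a Morley product of Keisler measures. In theories whose definable families all have finite VC dimension, [10] characterizes the measures that obey a uniform law of large numbers, and [8] develops the associated notion of sampling. The upper bounds here also cover charges for which that law fails. Lemma 7 adapts the idea that a VC class alternates only boundedly often along an indiscernible sequence [15]. Lemma 5 is a simple instance of phenomena studied in [4].

Infinite shattered trees entered learning theory in [5], where they govern distribution-dependent rates for countably additive data; [9] treats the agnostic case. Here their scale appears as an exact constant in a minimax value.

Lemma 4 is the classical fragmentability argument [13]. Selecting a maximal element of a topological well-order is used in [11]. The first stage of Lemma 3 resembles the use of a sample's maximum in [3].

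### 6.2 Future Work

The upper bound remains open for classes that violate both Conditions (C1) and (C2). This includes the linear classes of non-separable Banach spaces. The difficulty is that finite fat-shattering dimension permits arbitrarily many small jumps, so Lemma 7 does not apply.

It is also open whether the additive term of Theorem 4 is needed. The constant 46 has not been optimized, and the strategies make no claim to computational efficiency.

### 6.3 Lessons Learned

Countable additivity is a substantive assumption of statistical learning, even on a countable space. When it is dropped, the meaning of independence decides what can be learned. The product rule alone leaves only the classes that can be learned against an adversary. Under Condition (C1) or (C2), drawing in sequence leaves exactly the classically learnable classes that shatter no infinite tree, at their classical rates.
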